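# A sharp limit on the gain from optimal M-estimation in high-dimensional regression with log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bean, Bickel, El Karoui and Yu found the best convex objective for regression with Gaussian predictors and known log-concave errors when $p/n\to\kappa\in(0,1)$, with risk computed from the usual fixed-point system. We determine, in the same setting, the most that this objective can gain over least squares. For every $\kappa$, the gain over mean-zero log-concave errors is largest for the one-sided exponential laws, and only for them. In particular, the efficiency of least squares always exceeds $\kappa$. The proof shows that, among log-concave variables of given variance, the exponential has the smallest minimum mean-square error in Gaussian noise at every noise level. This strengthens the sharp entropy–variance inequality of Melbourne, Nayar and Roberto. We also find the extremal law when the curvature of the log-density has prescribed bounds.

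robust regression | Fisher information | stochastic localization

In this article, we ask how much can be gained by replacing least squares with the optimal objective function of Bean et al. (1). For double-exponential errors, they found that the ratio of the optimal risk to the least-squares risk rises from $1/2$ at $p/n\approx0$ to about $0.91$ at $p/n=1/2$. Their theorem concerns general log-concave errors, so it is natural to ask how low this curve can go.

When $p$ is fixed, there is no positive lower limit. The ratio is then $1/(\sigma^2I)$, where $\sigma^2$ is the variance of the errors and $I$ is their Fisher information, and $\sigma^2I$ is unbounded over log-concave laws. The same quantity remains a lower bound in high dimension (2, 3), but it gives nothing uniform over the class. We find the exact lower envelope when $p/n\to\kappa>0$. It lies above $\kappa$, and the same error law attains it for every $\kappa$.

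The question reduces to one about estimating a scalar observed in Gaussian noise. For a given variance, a Gaussian variable is the hardest to estimate (4). We need to know which log-concave variable is the easiest. The closest earlier result is that of Melbourne, Nayar and Roberto (5), who proved that the exponential minimizes entropy among log-concave laws of given variance. A multivariate version has recently been announced (6). The theorem of ref. 5 compares estimation errors *integrated over all noise levels*, whereas we need the comparison at each level. Nonsharp lower bounds on the error at a given level are also known (see, e.g., ref. 7). Sharpness matters here: a bound equal to $c<1$ times the Gaussian error says nothing about our problem when $\kappa\le1-c$.

Our proof follows the posterior variance as the noise decreases, as in Eldan's stochastic localization (8). The volatility of this process is the posterior third central moment. We bound it by the classical method of counting crossings (9), refining the known bound of 2 on log-concave skewness (10; see ref. 11 for higher dimensions). The main observation is that the exponential law saturates the refined bound at all times and along every path.

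We then use a comparison principle of the kind developed in refs. 12–14. Our process need not be Markov and our regularity bounds degenerate at time 0, so we prove the principle directly, using a forward equation in the spirit of Dupire (15).

*Background and Main Results* states the theorems. *Computing the Bound* works out the exponential case. The remaining proofs are in *Derivations*.

## Background and Main Results

We observe $Y_i=X_i'\beta_0+\epsilon_i$ for $1\le i\le n$. The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. The errors are i.i.d. copies of $\epsilon$, independent of the predictors, with mean 0, variance $\sigma^2$ and a log-concave density $f$. For convex $\rho$, let $\hat\beta_\rho$ minimize $\sum_i\rho(Y_i-X_i'\beta)$.

Throughout, $Z$ is a standard normal variable independent of everything else, with density $\phi$ and distribution function $\Phi$. The variable $\mathcal E$ has density $e^{-x}$ on $(0,\infty)$.

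### Known High-Dimensional Results

When $p/n\to\kappa\in(0,1)$, the limit $r_\rho(\kappa)$ of $\|\Sigma^{1/2}(\hat\beta_\rho-\beta_0)\|$ is found by solving for $r,c>0$ in

$$
\mathbf E\,g'(\epsilon+rZ)=\kappa,\qquad \mathbf E\,g(\epsilon+rZ)^2=\kappa r^2, \tag{S}
$$

where $g(x)=x-\operatorname{argmin}_y\{(x-y)^2/2+c\rho(y)\}$. This system was derived in ref. 16 and proved, under conditions on $\rho$, in refs. 2 and 17. As in ref. 1, we take it as the definition of the asymptotic risk $r_\rho^2(\kappa)$. For least squares, it gives $r_{\ell_2}^2(\kappa)=\sigma^2\kappa/(1-\kappa)$.

Let $f_r$ be the density of $\epsilon+rZ$ and $I_\epsilon(r)$ its Fisher information. Put $\xi_\epsilon(r)=r^2I_\epsilon(r)$.

**Result 1** (Bean et al., ref. 1). *Every solution of* (S) *satisfies $\xi_\epsilon(r)\ge\kappa$. Conversely, if $\xi_\epsilon(r)=\kappa$, then $r$ solves* (S) *for a convex objective $\rho_{\rm opt}$, whose derivative $\psi_{\rm opt}$ is given by*

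$$
\psi_{\rm opt}\big(x+r^2(\log f_r)'(x)\big)=-(\log f_r)'(x).
$$

We allow $\rho_{\rm opt}$ to take the value $+\infty$. Ref. 1 assumes that $f$ has finite Fisher information, but uses this only to show that $\xi_\epsilon(0+)=0$. We prove below that, for every log-concave $f$, the function $\xi_\epsilon$ increases continuously and strictly from 0 to 1.

The optimal risk is therefore $r_{\rm opt}^2(\kappa)$, where $r_{\rm opt}(\kappa)=\xi_\epsilon^{-1}(\kappa)$. The *efficiency of least squares* is the scale-invariant ratio

$$
R_\epsilon(\kappa)=r_{\rm opt}^2(\kappa)/r_{\ell_2}^2(\kappa).
$$

### Main Results

Define

$$
m(y)=y+\frac{\phi(y)}{\Phi(y)},\qquad A(r)=\mathbf E\,m(Z-r).
$$

**Theorem 1.** *Let $0<\kappa<1$. The equation $rA(r)=\kappa$ has a unique positive root $r_*$. For every mean-zero log-concave error law,*

$$
\boxed{\,R_\epsilon(\kappa)\ \ge\ R_*(\kappa):=\frac{1-\kappa}{\kappa}\,r_*^2\ >\ \kappa.\,}
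$$

*The first inequality is an equality if and only if $\epsilon$ is distributed as $\sigma(\mathcal E-1)$ or as $-\sigma(\mathcal E-1)$. Moreover,*

$$
R_*(\kappa)\sim\frac{\kappa}{\big(\int\phi^2/\Phi\big)^2}\approx1.226\,\kappa\quad(\kappa\to0),\qquad 1-R_*(\kappa)\sim2(1-\kappa)^2\quad(\kappa\to1).
$$

In this model, then, no convex objective divides the asymptotic risk of least squares by as much as $n/p$.

Theorem 1 comes from an inequality that holds in more refined classes. For $0\le a<b\le\infty$, let $\mathcal C(a,b)$ be the set of densities $e^{-U}$ with "$a\le U''\le b$." This means that $U(x)-ax^2/2$ is convex and, if $b<\infty$, that $U$ is finite and $bx^2/2-U(x)$ is convex. Thus $\mathcal C(0,\infty)$ is the class of all log-concave densities. Consider

$$
g_{a,b,y}(x)\ \propto\ \begin{cases}e^{yx-ax^2/2},&x\ge0,\\ e^{yx-bx^2/2},&x<0.\end{cases}
$$

Here $y$ is any real number if $a>0$, and $y<0$ if $a=0$. The second line is read as 0 when $b=\infty$.

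We call these densities, their translates and their mirror images *extremal for $(a,b)$*. They are exponential densities when $(a,b)=(0,\infty)$, and normal densities restricted to a half-line when $a>0$ and $b=\infty$.

**Theorem 2.** *Let $\epsilon$ have a density in $\mathcal C(a,b)$ and variance in $(1/b,1/a)$. Let $\epsilon^*$ have an extremal density for $(a,b)$ with the same variance. Then, for every $r>0$,*

$$
\mathbf E\operatorname{var}(\epsilon\mid\epsilon+rZ)\ \ge\ \mathbf E\operatorname{var}(\epsilon^*\mid\epsilon^*+rZ).
$$

*Equivalently, $I_\epsilon(r)\le I_{\epsilon^*}(r)$. If equality holds for one $r>0$, then the density of $\epsilon$ is extremal for $(a,b)$.*

We use the conventions $1/0=\infty$ and $1/\infty=0$. By Lemma 1, $\epsilon^*$ exists and is unique up to translation and reflection, and the variance condition excludes only normal laws of variance $1/a$ or $1/b$.

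**Corollary 1.** *Let $\epsilon$ and $\epsilon^*$ be as in Theorem 2, both centered, and let $H$ denote differential entropy. Then*

(*i*) *$R_\epsilon(\kappa)\ge R_{\epsilon^*}(\kappa)$ for every $\kappa\in(0,1)$;*

(*ii*) *$H(\epsilon+rZ)\ge H(\epsilon^*+rZ)$ for every $r\ge0$.*

*Each inequality is strict unless the density of $\epsilon$ is extremal.*

The case $(a,b)=(0,\infty)$, $r=0$ of part (*ii*) is the inequality $H(\epsilon)\ge1+\log\sigma$ of ref. 5. Our proof does not use that result.

### Limitations

Theorem 2 is a statement about one-dimensional distributions and does not involve the regression model. Theorem 1 concerns convex M-estimates whose risk is described by (S).

The constant $R_*$ does not carry over to all designs. In a balanced one-way layout with exponential errors and $n/p$ observations per group, the recentered group minimum has exactly $p/n$ times the variance of the group mean. We do not know whether $p/n$ is a lower bound for every design. Nor do we determine the envelope over symmetric errors.

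## Computing the Bound

### The Case of Exponential Errors

Translation does not affect $\xi_\epsilon$, so we work with $\mathcal E$. The density of $\mathcal E+rZ$ at $x$ is $e^{r^2/2-x}\Phi(y)$, where $y=x/r-r$.

Put $\lambda=\phi/\Phi$, so that $\lambda'=-\lambda m$. The second derivative of the log-density is $-r^{-2}\lambda(y)m(y)$, and $y$ has density $re^{-r^2/2-ry}\Phi(y)$. Hence

$$
\xi_{\mathcal E}(r)=r\int e^{-r^2/2-ry}\phi(y)\,m(y)\,dy=rA(r). \tag{1}
$$

The function $m(y)$ is the mean of $\mathcal N(y,1)$ conditioned to be positive, and $m'(y)\in(0,1)$ is its variance. Also, $m'=1-m^2+ym$. Substituting this in the identity $\mathbf E\,m'(Z-r)=\mathbf E[Z\,m(Z-r)]$ gives

$$
\mathbf E\,m(Z-r)^2=1-rA(r).
$$

Therefore, when $r_*A(r_*)=\kappa$,

$$
\frac{R_*(\kappa)}{\kappa}=\frac{1-\kappa}{A(r_*)^2}=\frac{\mathbf E\,m(Z-r_*)^2}{\big(\mathbf E\,m(Z-r_*)\big)^2}>1. \tag{2}
$$

### The Objective That Attains the Bound

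For $\epsilon=\mathcal E-1$, Result 1 gives

$$
\psi_{\rm opt}\big(r_*m(y)-1\big)=1-\lambda(y)/r_*,\qquad y\in\mathbb R.
$$

This objective is asymptotically linear on the right and has a logarithmic barrier at $-1$.

The bound remains sharp if one requires finite Fisher information and a real-valued objective, as in ref. 1. Take $\epsilon_\delta=\mathcal E-1+\delta Z'$, with $Z'$ another independent standard normal variable. Its information is at most $\delta^{-2}$. The map $x\mapsto x+r^2(\log f_r)'(x)$ has derivative at least $\delta^2/(r^2+\delta^2)$, so $\rho_{\rm opt}$ is finite everywhere.

As $\delta\to0$, we have $\xi_{\epsilon_\delta}(r)=r^2I_{\mathcal E}(\sqrt{r^2+\delta^2})\to\xi_{\mathcal E}(r)$. These functions are strictly increasing, so $R_{\epsilon_\delta}(\kappa)\to R_*(\kappa)$.

### Comparison with Double-Exponential Errors

Table 1 shows that the largest possible gain is far greater than in the example of ref. 1.

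**Table 1. Approximate efficiency of least squares**

| $\kappa$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Double-exponential errors (from ref. 1) | 0.68 | 0.82 | 0.91 | 0.97 | 1.00 |
| Minimum over log-concave errors, $R_*(\kappa)$ | 0.12 | 0.37 | 0.60 | 0.82 | 0.98 |

The second row comes from Eq. 1 by quadrature and interpolation. No proof depends on these values.

## Derivations

We prove Theorem 2 first. The standard facts that we use are collected in *Appendix: Reminders*.

### The Largest Third Moment for a Given Variance

Fix $0\le a<b\le\infty$. Let $v(y)$ and $k(y)$ be the variance and third central moment of $g_{a,b,y}$.

**Lemma 1.**

(*i*) *The function $v$ is an increasing bijection onto $(1/b,1/a)$. We may therefore define $G_{a,b}(v(y))=k(y)^2$, with $G_{a,b}=0$ outside this interval.*

(*ii*) *Let $g\in\mathcal C(a,b)$ have variance $v_g$ and third central moment $k_g$. Then $1/b\le v_g\le1/a$, with equality at either end only if $g$ is normal. Furthermore,*

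$$
k_g^2\le G_{a,b}(v_g).
$$

*When $1/b<v_g<1/a$, equality holds here exactly when $g$ is extremal.*

(*iii*) *If $a>0$, then $G_{a,b}$ is Lipschitz on $\mathbb R$ with constant $C/a^2$, where $C$ is an absolute constant.*

*Proof.* Suppose first that $g\in\mathcal C(a,b)$ has variance $v(y)$ for some $y$. Translate $g$ so that it has the same mean as $g^*=g_{a,b,y}$.

We claim that there are $-\infty\le x_1\le x_2\le x_3\le\infty$ such that $g-g^*$ has the weak signs $+,-,+,-$ on the four successive intervals that they determine. The function $\ell=\log(g/g^*)$ is concave on $(0,\infty)$.

- If $b=\infty$, then $g-g^*\ge0$ on $(-\infty,0)$, and concavity gives the signs $-,+,-$ on $(0,\infty)$.
- If $b<\infty$, then $\ell$ is continuous, and it is convex on $(-\infty,0]$. When $\ell(0)\ge0$, the signs are $+,-,+$ to the left of 0 and $+,-$ to the right. When $\ell(0)<0$, they are $+,-$ to the left and $-,+,-$ to the right.

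Some of these intervals may be empty. This proves the claim.

Let $P(x)=\prod_j(x-x_j)$, where a factor is replaced by $1$ if $x_j=-\infty$ and by $-1$ if $x_j=+\infty$. Then $P(g-g^*)\le0$, and $g-g^*$ is orthogonal to all polynomials of degree at most 2. If $\deg P\le2$, it follows that $g=g^*$. Otherwise, $k_g-k(y)=\int P(g-g^*)$. In both cases,

$$
k_g\le k(y),\quad\text{with equality only if }g=g^*. \tag{3}
$$

Applying this also to the mirror image of $g$ gives $|k_g|\le k(y)$, with equality only for extremal $g$.

Now apply Eq. 3 to the mirror image of $g^*$. Since $a<b$, the density $g^*$ is not symmetric about any point, so $-k(y)<k(y)$. The densities $g_{a,b,y}$ form an exponential family in $y$, and hence $v'(y)=k(y)>0$.

Dominated convergence gives the limits at the ends of the range of $y$. Let $X$ have density $g_{a,b,y}$.

- If $a>0$ and $y\to\infty$, then $X-y/a$ converges to $\mathcal N(0,1/a)$.
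- If $b<\infty$ and $y\to-\infty$, then $X-y/b$ converges to $\mathcal N(0,1/b)$.
- If $a=0$ and $y\uparrow0$, or if $b=\infty$ and $y\to-\infty$, then $|y|X$ converges to $\mathcal E$.

All moments converge in each case. This proves (*i*), and shows that $G_{a,b}$ tends to 0 at each finite end of $(1/b,1/a)$.

To finish (*ii*), suppose that $a>0$ and compare $g$ with the normal density of the same mean and variance $1/a$. The log-ratio is concave, so the difference has signs $-,+,-$. The argument above, with a quadratic in place of the cubic, gives $v_g\le1/a$, with equality only for that normal density. When $b<\infty$, the log-ratio to the normal density of variance $1/b$ is convex, and we get $v_g\ge1/b$ in the same way. In these equality cases, $k_g=0$.

For (*iii*), note that $G_{a,b}'(v(y))=2k'(y)$ is twice the fourth cumulant of a log-concave law. Its absolute value is at most $Cv(y)^2\le C/a^2$. ∎

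### The Posterior Variance as a Process

Let $f\in\mathcal C(a,b)$ be the density of $\epsilon$. Let $B$ be an independent Brownian motion, and put $\theta_t=t\epsilon+B_t$. Observing $\theta_t$ amounts to observing $\epsilon+rZ$ with $t=r^{-2}$. The posterior density of $\epsilon$ is proportional to

$$
f(x)\,e^{\theta_tx-tx^2/2}, \tag{4}
$$

so it belongs to $\mathcal C(a+t,b+t)$. Call its variance $V_t$ and its third central moment $K_t$. Write $G_t=G_{a+t,b+t}$. By Lemma 1,

$$
0<V_t\le1/t,\qquad K_t^2\le G_t(V_t). \tag{5}
$$

In the Appendix we recall that, for $u\in C^2(\mathbb R)$ and $t>0$,

$$
\frac{d}{dt}\mathbf E\,u(V_t)=\mathbf E\Big[-V_t^2u'(V_t)+\tfrac12K_t^2u''(V_t)\Big], \tag{6}
$$

and that

$$
\xi_\epsilon(t^{-1/2})=1-t\,\mathbf EV_t. \tag{7}
$$

Eq. 7 shows that the two inequalities in Theorem 2 are equivalent.

Stars will denote the same objects for $\epsilon^*$, whose density we may take to be $g_{a,b,y}$. Its posterior density is $g_{a+t,\,b+t,\,y+\theta_t^*}$, which is again extremal. Thus

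$$
(K_t^*)^2=G_t(V_t^*). \tag{8}
$$

Moreover, $V_t^*$ is a strictly increasing function of $\theta_t^*$, so its law has no atoms.

### Comparing the Two Processes

For a function $u$ of a variable $v$, write $\langle u(v)\rangle_t=\mathbf E\,u(V_t)-\mathbf E\,u(V_t^*)$.

**Lemma 2.** *For every $T>0$ and $z\in\mathbb R$, we have $\langle(z-v)_+\rangle_T\le0$.*

Taking $z=1/T$ gives $\mathbf EV_T\ge\mathbf EV_T^*$, which is the inequality of Theorem 2.

*Proof.* We show that $\sup_z\langle(z-v)_+\rangle_t$ cannot increase with $t$. Fix $0<t_0<T$ and $0<\delta<1$, and set $L=1/t_0+1$.

Choose $\chi\in C^2(\mathbb R)$ vanishing on $(-\infty,0]$, with $\chi''$ a probability density supported in $[0,\delta]$ and bounded by $2/\delta$. Then $|\chi(x)-x_+|\le\delta$. For $t\in[t_0,T]$, put

$$
D(t,z)=\langle\chi(z-v)\rangle_t,\qquad \bar D(t)=\max_{z\in\mathbb R}D(t,z).
$$

The function $D(t,\cdot)$ is $C^2$, vanishes for $z\le0$, and is constant for $z\ge L$. It therefore has a global maximizer $z\in[0,L]$, at which $\partial_zD=0$ and $\partial_z^2D\le0$. By Eqs. 5, 6 and 8,

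$$
\partial_tD(t,z)\le\langle v^2\chi'(z-v)\rangle_t+\tfrac12\langle G_t(v)\chi''(z-v)\rangle_t. \tag{9}
$$

We bound the two terms at this maximizer.

*The drift term.* For $v,z\in[0,L]$,

$$
v^2\chi'(z-v)=z^2\chi'(z-v)-2z\chi(z-v)+2\int_0^z\chi(w-v)\,dw-Q(z,v),
$$

where $Q(z,v)=\int_0^z(w^2-v^2)\chi''(w-v)\,dw$. Indeed, both sides vanish at $z=0$ and have the same derivative in $z$. The support of $\chi''$ gives $0\le Q\le2L\delta$. Hence, at the maximizer,

$$
\langle v^2\chi'(z-v)\rangle_t\le z^2\partial_zD(t,z)+2\int_0^z\big[D(t,w)-D(t,z)\big]dw+2L\delta\le2L\delta.
$$

*The diffusion term.* Let $G^+\ge0$ be the maximum of $G_t$ on $[z-\delta,z]$. The condition $\partial_z^2D\le0$ says that $\mathbf E\chi''(z-V_t)\le\mathbf E\chi''(z-V_t^*)$. Therefore, by Lemma 1(*iii*),

$$
\tfrac12\langle G_t(v)\chi''(z-v)\rangle_t\le\tfrac12\mathbf E\big[(G^+-G_t(V_t^*))\,\chi''(z-V_t^*)\big]\le Ct_0^{-2}\,\omega_t(\delta),
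$$

where $\omega_t(\delta)=\sup_w\mathbf P(w-\delta\le V_t^*\le w)$. Since $V_t^*$ has no atoms, $\omega_t(\delta)\to0$ as $\delta\to0$.

*Conclusion.* For fixed $\delta$, the derivative $\partial_tD$ is bounded, so $\bar D$ is Lipschitz on $[t_0,T]$. Let $t$ be an interior point at which $\bar D$ is differentiable, with maximizer $z$. The function $s\mapsto\bar D(s)-D(s,z)$ has a minimum at $t$, so $\bar D'(t)=\partial_tD(t,z)$. Integrating Eq. 9 gives

$$
\bar D(T)\le\bar D(t_0)+\int_{t_0}^T\big[2L\delta+Ct_0^{-2}\omega_t(\delta)\big]dt.
$$

Let $\delta\to0$. By dominated convergence,

$$
\sup_z\langle(z-v)_+\rangle_T\le\sup_z\langle(z-v)_+\rangle_{t_0}\le\mathbf E|V_{t_0}-\sigma^2|+\mathbf E|V_{t_0}^*-\sigma^2|.
$$

The right side tends to 0 as $t_0\to0$, because $\epsilon$ and $\epsilon^*$ both have variance $\sigma^2$. ∎

### The Case of Equality

Suppose that $\langle v\rangle_s=0$ for some $s>0$. The nonnegative function $t\mapsto\langle v\rangle_t$ has a minimum at $s$, so Eq. 6 gives $\langle v^2\rangle_s=0$.

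Now put $L=2/s$. For $t>s/2$, Lemma 2 gives

$$
F(t):=\langle(L-v)^2\rangle_t=2\int_0^L\langle(z-v)_+\rangle_t\,dz\le0.
$$

We have just seen that $F(s)=0$. The integrand is continuous and nonpositive, so it vanishes identically at $t=s$. Hence $V_s$ and $V_s^*$ have the same law.

Since $F$ has a maximum at $s$, we also have $F'(s)=0$. The drift terms in Eq. 6 cancel because the laws agree. What remains is

$$
\mathbf EK_s^2=\mathbf E(K_s^*)^2=\mathbf E\,G_s(V_s^*)=\mathbf E\,G_s(V_s).
$$

By Eq. 5, $K_s^2=G_s(V_s)$ almost surely. Like $V_s^*$, the variable $V_s$ lies almost surely in the open interval $(1/(b+s),1/(a+s))$.

Lemma 1(*ii*) now shows that the posterior density in Eq. 4 is extremal for $(a+s,b+s)$, for at least one value of $\theta_s$. Dividing by $e^{\theta_sx-sx^2/2}$ shows that $f$ is extremal for $(a,b)$. This completes the proof of Theorem 2.

### Returning to Regression

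For any log-concave $f$, Eq. 6 gives

$$
\frac{d}{dt}\big(t\,\mathbf EV_t\big)=\mathbf E\big[V_t(1-tV_t)\big].
$$

This is strictly positive. Indeed, by Lemma 1(*ii*), $V_t=1/t$ would make the posterior normal with variance $1/t$. Then $\log f$ would be affine on all of $\mathbb R$, which is impossible.

By Eq. 7, $\xi_\epsilon$ is therefore continuous and strictly increasing. Using $\mathbf EV_t\le\sigma^2$ on one side, and Theorem 2 with Eq. 1 on the other, we get

$$
1-\sigma^2/r^2\le\xi_\epsilon(r)\le(r/\sigma)\,A(r/\sigma).
$$

Since also $0\le\xi_\epsilon\le1$, the function $\xi_\epsilon$ maps $(0,\infty)$ onto $(0,1)$.

*Proof of Corollary 1.* Theorem 2 gives $\xi_\epsilon\le\xi_{\epsilon^*}$, so $\xi_\epsilon^{-1}(\kappa)\ge\xi_{\epsilon^*}^{-1}(\kappa)$. The inequality is strict unless $f$ is extremal. The two least-squares risks are equal, and (*i*) follows.

For (*ii*), the entropy formula in the Appendix gives

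$$
H(\epsilon+rZ)-H(\epsilon^*+rZ)=\tfrac12\int_0^{1/r^2}\big(\mathbf EV_t-\mathbf EV_t^*\big)dt,\qquad r\ge0.
$$

The integrand is nonnegative, and it is strictly positive unless $f$ is extremal. ∎

*Proof of Theorem 1.* By Eq. 1, the root $r_*=\xi_{\mathcal E}^{-1}(\kappa)$ exists and is unique, and $R_*=R_{\mathcal E-1}$. Corollary 1(*i*) with $(a,b)=(0,\infty)$ gives the first inequality and its equality case. Eq. 2 gives the second inequality.

As $\kappa\to0$, we have $r_*\to0$. Eq. 2 then gives $R_*(\kappa)/\kappa\to A(0)^{-2}$, and $A(0)=\int\phi^2/\Phi$.

For $\kappa\to1$, let $M(t)=\mathbf EV_t$ for the law of $\mathcal E$, which has variance 1 and third central moment 2. By Eq. 6, as $t\to0$,

$$
M'(t)=-\mathbf EV_t^2\to-1,\qquad M''(t)=\mathbf E\big[2V_t^3-K_t^2\big]\to-2.
$$

Thus $M(t)=1-t-t^2+o(t^2)$. At $t=r_*^{-2}$, Eq. 7 gives $1-\kappa=tM(t)\sim t$, and

$$
\frac1{R_*(\kappa)}=\frac1{M(t)}-t=1+2t^2+o(t^2).\qquad∎
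$$

## Appendix: Reminders

**Log-concave densities.** A log-concave density has exponentially decaying tails. Its fourth central moment is at most an absolute constant times its squared variance (18).

**The filtering equation.** Let $\Lambda(t,\theta)=\log\int f(x)e^{\theta x-tx^2/2}dx$, and let primes denote derivatives in $\theta$. At $(t,\theta_t)$, the quantities $\Lambda'$, $\Lambda''$ and $\Lambda'''$ are the posterior mean, $V_t$ and $K_t$.

By the innovation theorem (19), $W_t=\theta_t-\int_0^t\Lambda'(s,\theta_s)\,ds$ is a Brownian motion. Differentiating the identity $\partial_t\Lambda=-(\Lambda''+\Lambda'^2)/2$ twice in $\theta$ and applying Itô's formula gives

$$
dV_t=-V_t^2\,dt+K_t\,dW_t.
$$

By Eq. 5 and Lemma 1(*iii*), $V_t$ and $K_t$ are bounded for $t\ge t_0>0$. A second application of Itô's formula yields Eq. 6.

As $t\to0$, we have $\theta_t\to0$ almost surely. By dominated convergence, $V_t$ and $K_t$ then converge to the variance and third central moment of $\epsilon$. Conditional Jensen's inequality bounds each of their moments uniformly in $t$, so they also converge in $L^q$ for every $q<\infty$.

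**Information and entropy.** With $t=r^{-2}$,

$$
\log f_r(x)=\Lambda(t,tx)-tx^2/2+\text{const}.
$$

Hence $I_\epsilon(r)=-\mathbf E(\log f_r)''(\epsilon+rZ)=t-t^2\,\mathbf EV_t$, which is Eq. 7.

The formula of Guo, Shamai and Verdú (20) states that, for $\epsilon$ of finite variance and $r>0$,

$$
H(\epsilon+rZ)=H(rZ)+\tfrac12\int_0^{1/r^2}\mathbf EV_t\,dt.
$$

Finally, $H(\epsilon+rZ)\to H(\epsilon)$ as $r\to0$. The lower bound holds because convolution increases entropy. The upper bound follows from the convergence of second moments and the lower semicontinuity of relative entropy with respect to a normal law.
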